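# Information equivalence in absence of exact independence: a sharp stability law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two variables $X$ and $Y$ are information equivalent for a target $Z$ when each makes the other independent of $Z$. This violation of adjacency faithfulness is explained by a partition that $X$ and $Y$ share. This paper determines how much of the explanation survives when the independencies are only approximate. Let the variables have finite domains, with $I(X;Z|Y)\le\varepsilon$, $I(Y;Z|X)\le\varepsilon$ and $I(X;Y|Z)\le\eta$. We prove that the worst-case error of the best shared partition is, up to absolute constants,

$$\varepsilon+\sqrt{\varepsilon\eta}+\Big(\varepsilon\eta\,\min\Big\{1,\frac{\eta}{\ln(2+\eta/\varepsilon)}\Big\}\Big)^{1/3}$$

for all $\varepsilon>0$ and $\eta\ge0$. Capped at 1, the same expression gives the worst-case squared Hellinger distance to an exact equivalence. No bound on the domain sizes or on the smallest probability is needed. The upper bound is attained by one random partition that serves, in expectation, every approximate Markov blanket of the target.

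*Keywords:* Causality, Bayesian networks, Faithfulness, Information equivalence, Markov boundaries

## 1. Introduction

An independence-based learning algorithm deletes the edge between two variables as soon as it finds a set that makes them independent [2]. This step is safe under adjacency faithfulness [3]. Lemeire et al. [1] analyzed how it can fail. One of their two main cases is *information equivalence*:

$$X\perp\!\!\!\perp Z\mid Y\quad\text{and}\quad Y\perp\!\!\!\perp Z\mid X. \tag{1}$$

The edges $X\to Z$ and $Y\to Z$ are then interchangeable. The pattern has a rigid explanation. The domains of $X$ and $Y$ carry *equivalent partitions*, so that both variables determine the same cell, and the distribution of $Z$ depends only on that cell [1, Theorem 7].

Data never establish exact independence, and very small dependencies are common [4]. Section 7.1 of [1] argues that such near-to-unfaithful cases give the same test results as unfaithful ones, and hence the same ambiguities. This leaves open whether they have the same explanation. If both tests in (1) pass, do $X$ and $Y$ nearly share a partition through which they inform $Z$? Is the distribution close to one that satisfies (1)?

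We answer both questions for finite domains, with matching worst-case upper and lower bounds. The answer depends on a quantity that neither test measures, the remaining dependence $I(X;Y|Z)$. With $\varepsilon$ and $\eta$ as in the abstract, closeness is guaranteed exactly when both $\varepsilon$ and the product $\varepsilon\eta$ are small. The rate has four regimes, and one of them contains a logarithmic factor that belongs to the true answer.

Section 2 recalls the exact theory and Section 3 defines its approximate version. The stability law is stated in Section 4. Section 5 applies it to multiple Markov blankets and to equivalent edges, and Section 6 to finite samples. Section 7 gives the construction. Related work is the subject of Section 8. The upper bounds are proven in Appendix A and the lower bounds in Appendix B.

## 2. Independencies and information

### 2.1. Notation

Variables have finite domains unless stated otherwise, and a capital letter may denote a set of variables. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

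Total variation distance is denoted by $\mathrm{TV}$. The Hellinger distance $h$ is the metric given by $h^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. Its square is jointly convex, does not increase under a channel, and satisfies the standard inequalities

$$\mathrm{TV}^2\le h^2\le \mathrm{KL},\qquad h^2(p^{\otimes k},q^{\otimes k})\le k\,h^2(p,q). \tag{2}$$

### 2.2. Exact information equivalence

We call a distribution *exact* if it satisfies (1). Unlike [1], we include the trivial case in which $Z$ is independent of $(X,Y)$. The exact distributions on given domains then form a closed set.

Under (1) we have $P(Z|x)=P(Z|x,y)=P(Z|y)$ whenever $P(x,y)>0$. Grouping values by this distribution gives a variable $W$ with

$$H(W|X)=H(W|Y)=I(X,Y;Z|W)=0. \tag{3}$$

Conversely, (3) implies (1). The variable $W$ is the cell index of the equivalent partitions of [1].

## 3. Approximate information equivalences

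Consider the structure $Y\leftarrow X\to Z$, where $X$ consists of $d$ fair bits. The variable $Y$ is a copy of $X$ in which, with probability $1/2$, one random position is blanked. The variable $Z$ names a random position and reports its bit correctly with probability $3/4$.

The edge $X\to Z$ is strong, since $I(X;Z)\approx0.13$ for every $d$. Yet $I(X;Z|Y)=I(X;Z)/(2d)$ and $I(Y;Z|X)=0$, so for large $d$ a learner sees pattern (1). Appendix B.2 shows that the squared Hellinger distance to every exact distribution nevertheless stays above $1/160$. Here $X$ and $Y$ share a great deal of information that $Z$ does not reveal. The definition therefore records this amount.

**Definition 1** (*Approximate equivalence*). A distribution $P$ of $(X,Y,Z)$ is an *$(\varepsilon,\eta)$-equivalence* if

$$I(X;Z|Y)\le\varepsilon,\qquad I(Y;Z|X)\le\varepsilon,\qquad I(X;Y|Z)\le\eta.$$

**Definition 2** (*Partition error and distance*). Let

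$$\Delta(P)=\min_{W=f(X,Y)}\big[H(W|X)+H(W|Y)+I(X,Y;Z|W)\big],\qquad \delta(P)=\min_{Q\text{ exact}}h^2(P,Q).$$

The first minimum is over all functions $f$, and the second over distributions on the same domains as $P$.

Thus $\Delta$ measures the failure of explanation (3), and $\delta$ measures how far $P$ must be moved to make it true.

## 4. Stability of information equivalence

### 4.1. Characterization

Put $L=\ln(2+\eta/\varepsilon)$ and

$$\Phi(\varepsilon,\eta)=\varepsilon+\sqrt{\varepsilon\eta}+\big(\varepsilon\eta\min\{1,\eta/L\}\big)^{1/3}.$$

**Theorem 1** (Stability law). *For all $\varepsilon>0$ and $\eta\ge0$,*

$$\sup_P\Delta(P)\asymp\Phi(\varepsilon,\eta),\qquad \sup_P\delta(P)\asymp\min\{1,\Phi(\varepsilon,\eta)\},$$

*where $P$ ranges over the $(\varepsilon,\eta)$-equivalences on all finite domains. The lower bounds already hold for distributions that are Markovian for $Y\leftarrow X\to Z$. If $\eta>0$, these can be taken strictly positive and faithful.*

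The proof is given in Appendices A and B. Comparing the three terms of $\Phi$ gives four regimes.

| Regime | Range | Order of $\Phi$ |
|---|---|---|
| I | $\eta\le\varepsilon$ | $\varepsilon$ |
| II | $\varepsilon\le\eta\le L$ | $\varepsilon^{1/3}\eta^{2/3}L^{-1/3}$ |
| III | $\eta\ge\max\{\varepsilon,L\}$ and $\varepsilon\eta\le1$ | $(\varepsilon\eta)^{1/3}$ |
| IV | $\eta\ge\max\{\varepsilon,L\}$ and $\varepsilon\eta\ge1$ | $(\varepsilon\eta)^{1/2}$ |

The idea of the upper bound is to label each value of $(X,Y)$ by $k$ simulated outcomes of $Z$. Such a label misses about $\eta/k$ of the information on $Z$. If all simulations use the same random numbers, either variable determines the label up to entropy about $k\varepsilon+\sqrt{k\varepsilon}$. This settles regimes III and IV.

In the other regimes that label draws too many needless boundaries. We therefore simulate a longer sample first and use it to generate the short one. The second stage merges cells that make similar predictions. The logarithm is gained by choosing the length of the first sample among about $L$ scales.

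**Corollary 1.** *Along a sequence of parameters $(\varepsilon,\eta)$, each supremum in Theorem 1 tends to zero if and only if $\varepsilon\to0$ and $\varepsilon\eta\to0$.*

This follows from $\varepsilon+\sqrt{\varepsilon\eta}\le\Phi\le\varepsilon+\sqrt{\varepsilon\eta}+(\varepsilon\eta)^{1/3}$.

### 4.2. Conditional and continuous equivalences

**Corollary 2.** *Suppose the inequalities of Definition 1 hold with a set $S$ added to every condition. Then some $W=f(X,Y,S)$ satisfies*

$$H(W|X,S)+H(W|Y,S)+I(X,Y;Z|W,S)\lesssim\Phi(\varepsilon,\eta).$$

**Corollary 3.** *The upper bound on $\Delta$ also holds for variables in standard Borel spaces with $I(X,Y;Z)<\infty$, with a finite-valued $W$.*

## 5. Ambiguities following from approximate equivalence

### 5.1. Multiple Markov blankets

Information equivalences allow a target to have many Markov boundaries [9]. Let $\Theta$ be the set of all candidate causes of $Z$. We call a function $T$ of $\Theta$, such as a subset of its variables, an *$\varepsilon$-blanket* if $I(\Theta;Z|T)\le\varepsilon$.

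**Theorem 2** (One partition for all blankets). *Let $\varepsilon>0$, and suppose there are $\varepsilon$-blankets $X$ and $Y$, possibly equal, with $I(X;Y|Z)\le\eta$. Then there is a random partition $W=f_R(\Theta)$, whose seed $R$ is independent of $(\Theta,Z)$, such that*

$$I(\Theta;Z|W,R)\lesssim\Phi(\varepsilon,\eta)$$

*and, for every $\varepsilon$-blanket $T$,*

$$H(W|T,R)\lesssim\Phi(\varepsilon,\eta).$$

Only one pair has to satisfy the condition on $\eta$. For instance, if some $\varepsilon$-blanket consists of $d$ variables with $q$ values each, we may take it as both $X$ and $Y$, with $\eta=d\ln q$. When $\varepsilon d\ln q$ is small, every other $\varepsilon$-blanket, however large, nearly determines the same nearly sufficient statistic.

The bounds are averages over the seed. Given any probability weights on the blankets, some fixed seed achieves the first bound together with the weighted average of the second. We do not claim that one fixed seed is good for every blanket.

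### 5.2. Equivalent edges

Let $G$ and $G'$ be DAGs on $n$ variables with a common causal ordering. Write $\mathit{Pre}(V)$ for the predecessors of $V$. The misfit of $G$ is

$$D(G)=\mathrm{KL}\Big(P\,\Big\|\prod_VP(V|\mathit{Pa}_G(V))\Big)=\sum_VI\big(V;\mathit{Pre}(V)\,|\,\mathit{Pa}_G(V)\big).$$

Let $S_V$ be the parents that $V$ has in both graphs. Let $X_V$ be its other parents in $G$, and $Y_V$ its other parents in $G'$.

**Theorem 3.** *If $D(G),D(G')\le n\varepsilon$ and $\sum_VI(X_V;Y_V|V,S_V)\le n\eta$, there are variables $W_V=f_V(X_V,Y_V,S_V)$ with*

$$\frac1n\sum_V\Big[H(W_V|\mathit{Pa}_G(V))+H(W_V|\mathit{Pa}_{G'}(V))+I\big(V;\mathit{Pre}(V)\,|\,W_V,S_V\big)\Big]\lesssim\Phi(\varepsilon,\eta).$$

When $\Phi$ is small, the two graphs thus nearly agree on the effective input $(W_V,S_V)$ of a typical node. They differ in which variables supply it. This is the approximate counterpart of the equivalent edges of [1].

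## 6. Finite sample case

**Corollary 4.** *For every $(\varepsilon,\eta)$-equivalence $P$ there is an exact $Q$ with the following property. For any procedure that uses $N$ independent observations of $(X,Y,Z)$, the output distributions under $P$ and $Q$ differ in total variation by $\lesssim\sqrt{N\Phi}$.*

*Conversely, there is an $(\varepsilon,\eta)$-equivalence $P$ such that, for each fixed exact $Q$, the likelihood ratio test between $P$ and $Q$ has total error at most $e^{-cN\min\{1,\Phi\}}$. Here $c>0$ is an absolute constant.*

The distribution $P(x,y)P(z|y)$ satisfies the first independence of (1) and is within relative entropy $\varepsilon$ of $P$. The same holds symmetrically for the second. So neither independence can be reliably refuted while $N\ll1/\varepsilon$.

By Corollary 4, the data behave like data from an exact equivalence while $N\ll1/\Phi$. In that range the argument of [1, Section 7.1] about information equivalences is justified for every learning algorithm. When $\eta\gg\varepsilon$ there can be a further range, $\max\{1,1/\Phi\}\ll N\ll1/\varepsilon$, in which both tests pass although no exact distribution imitates the data.

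## 7. The two-stage partitioning algorithm

Write $p_\theta=P(Z|\Theta=\theta)$. Values of probability zero are discarded, and a positive number divided by zero is read as $\infty$.

> **Algorithm 1. Two-stage partitioning**
>
> Input: $P(\Theta,Z)$ and integers $1\le k\le j$.
>
> **S1** Let $K(\cdot|\theta)=p_\theta^{\otimes2j}$. Let $U\sim K(\cdot|\Theta)$ be independent of $Z$ given $\Theta$, and put $p_u=P(Z|U=u)$.
>
> **S2** Define $\tilde p_\theta=\sum_uK(u|\theta)\,p_u$ and $M(\cdot|u)=\sum_\theta P(\theta|u)\,\tilde p_\theta^{\otimes k}$.
>
> **S3** Draw the seed $R$. It consists of independent exponential variables of mean 1: one $E_u$ for each output $u$ of $K$, and one $E'_w$ for each output $w$ of $M$.
>
> **S4** Put $\varphi(\theta)=\arg\min_uE_u/K(u|\theta)$ and $\psi(u)=\arg\min_wE'_w/M(w|u)$. Return $W=\psi(\varphi(\Theta))$.

The *one-stage variant* takes $K(\cdot|\theta)=p_\theta^{\otimes k}$ and lets $M$ be the identity channel.

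Appendix A.3 shows that one of the two variants, with suitable parameters, achieves Theorem 2. The algorithm never consults the blankets, which is why it serves all of them. It enumerates samples of $Z$, and we make no claim of computational efficiency.

## 8. Related work

The exact characterization (3) appears as equivalent partitioning in [1,5]. In information theory it is the double Markovity lemma [6], which is tied to the common information of Gács and Körner [7]. Peters [8] gives a related support condition for the intersection property, and Hayashi and Zhao [10] treat the exact conditional case for quantum systems. Doubrovinski [11] asks for an approximate version for algorithmic information. Our results concern Shannon information only.

The closest approximate results are of two kinds. The first is asymptotic. Makarychev et al. [12] extract common information when all three conditional dependencies are negligible. A square-root loss like the middle term of $\Phi$ occurs in the conditional information inequalities of Kaced and Romashchenko [13]. Such results do not control a partition of a single observation at small error, which is where the cube root arises.

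The second is the work of Wentworth and Lorell [14] on *natural latents*, which are variables $W$ with small $H(W|X)$, $H(W|Y)$ and $I(X;Y|W)$. They have publicly asked whether a stochastic natural latent can always be made deterministic at a constant-factor cost. Since the optimal $W$ satisfies $I(X;Y|W)\le\eta+\Delta$, this is the diagonal $\eta=\varepsilon$ of Theorem 1. We claim no priority for that case, nor for the bare fact that small $\varepsilon$ alone is insufficient. The contribution is the sharp law for all $(\varepsilon,\eta)$.

Several tools are borrowed. Sampling with shared randomness, with disagreement at most twice the total variation distance, is due to Kleinberg and Tardos [15]. The exponential version and its entropy analysis follow Li and El Gamal [16] and Li and Anantharam [17]. The one-stage case of Lemma 1 below is a form of the strong functional representation lemma of [16]. Conditionally independent copies go back to Zhang and Yeung [18]. Choosing a number of observations by the pigeonhole principle is familiar from correlation rounding [19]. To our knowledge, the two-stage bound of Lemma 1 and its use across scales are new.

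## 9. Conclusions

An observed information equivalence is guaranteed to have the explanation given in [1] when the two tested dependencies are small, and remain small after multiplication by the third dependency of the triple. Theorem 1 gives the worst-case accuracy of that explanation up to absolute constants. A learner that interprets equivalent edges as a shared partition should therefore also bound $I(X;Y|Z)$.

The results do not cover pseudo-independent relations or orientation unfaithfulness. The nearby exact distribution is a distribution of the variables involved, and it need not extend to one that is Markovian for a given larger DAG.

## Appendix A. Proofs

### A.1. Sampling in two stages

**Lemma 1.** *Let $\Theta\to U\to F$ be a Markov chain with arbitrary channels $K$ and $M$, and build $W$ by steps S3 and S4. Then $(\Theta,W)$ has the distribution of $(\Theta,F)$. For every function $T$ of $\Theta$,*

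$$H(W|T,R)\le I_T+4\sqrt{I_TD_T}.$$

*Here $I_T=I(\Theta;U|T)$ and $D_T=\mathbb E\,\mathrm{TV}\big(M(\cdot|U),M(\cdot|U')\big)^2$, where $U$ and $U'$ are drawn independently from $P(U|T)$.*

**Proof.** We use the following properties of exponential variables. Let $q$ be a probability vector and $\tau_u=E_u/q(u)$. The minimizer $v$ of $\tau$ has distribution $q$. The minimum $\tau_v$ is exponential with mean 1 and independent of $v$. Given both, $\tau_u-\tau_v$ is exponential with rate $q(u)$ for each $u\ne v$.

The first claim follows, because $\varphi$ and $\psi$ are independent.

*The second stage.* Put $\omega(u,v)=\Pr(\psi(u)\ne\psi(v))$. Let $m_-$ and $m_+$ be the pointwise minimum and maximum of $M(\cdot|u)$ and $M(\cdot|v)$, and let $\lambda$ be the total variation distance between these distributions.

Both $\psi(u)$ and $\psi(v)$ equal $w$ if $E'_w/m_-(w)<E'_{w'}/m_+(w')$ for all $w'\ne w$. This event has probability at least $m_-(w)/(1+\lambda)$. Summing over $w$ gives

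$$\omega(u,v)\le1-\frac{1-\lambda}{1+\lambda}\le2\lambda. \tag{4}$$

*The first stage.* Fix $T=t$. Take $q=P(U|t)$, restricted to its support, and define $\tau$ and $v$ as above. For $\theta$ with $P(\theta|t)>0$,

$$\ln\tau_{\varphi(\theta)}=\ln\min_u\frac{E_u}{K(u|\theta)}+\ln\frac{K(\varphi(\theta)|\theta)}{q(\varphi(\theta))}.$$

The minimum on the right has the same distribution as $\tau_v$. Hence

$$\mathbb E\ln\frac{\tau_{\varphi(\theta)}}{\tau_v}=\mathrm{KL}\big(K(\cdot|\theta)\,\|\,q\big), \tag{5}$$

and the logarithm on the left is never negative.

*A code for $W$.* Fix $\kappa>0$. Given $t$ and $R$, assign weight 1 to the label $\psi(v)$. For each $u$ with $\psi(u)\ne\psi(v)$, add to the label $\psi(u)$ the weight

$$c_u=(\tau_v/\tau_u)^{1+\kappa/\omega(u,v)}.$$

Almost surely $\omega(u,v)>0$ for these $u$. Normalize the weights to a distribution. By $\ln(1+x)\le x$, the negative log-probability that it assigns to $W$ is at most

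$$\mathbf 1\{W\ne\psi(v)\}\Big(1+\frac{\kappa}{\omega(\varphi(\Theta),v)}\Big)\ln\frac{\tau_{\varphi(\Theta)}}{\tau_v}+\sum_u\mathbf 1\{\psi(u)\ne\psi(v)\}\,c_u.$$

Entropy is at most cross-entropy, so the expectation of this expression bounds $H(W|T=t,R)$.

Average first over $\psi$. Each indicator becomes the corresponding $\omega$, which is at most 1. The result is at most

$$(1+\kappa)\ln\frac{\tau_{\varphi(\Theta)}}{\tau_v}+\sum_{u:\,\omega(u,v)>0}\omega(u,v)\,c_u.$$

The conditional density of $\tau_u-\tau_v$ is at most $q(u)$, so

$$\mathbb E[c_u\,|\,v]\le q(u)\,\mathbb E\int_0^\infty(1+x/\tau_v)^{-1-\kappa/\omega(u,v)}\,dx=\frac{q(u)\,\omega(u,v)}{\kappa}.$$

Now average over $v\sim q$ and over $t$, and use (4) and (5). This gives

$$H(W|T,R)\le(1+\kappa)I_T+4D_T/\kappa.$$

The parameter $\kappa$ affects only the code and not $W$, so we may take the infimum over $\kappa$. ∎

With the seed independent of $(\Theta,Z)$, and $F$ independent of $Z$ given $\Theta$, we also have

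$$I(\Theta;Z|W,R)=H(Z|W,R)-H(Z|\Theta)\le H(Z|W)-H(Z|\Theta)=I(\Theta;Z|F). \tag{6}$$

### A.2. The information in repeated observations

Assume the hypotheses of Theorem 2 and put $I_0=I(\Theta;Z)$. Let $Z_1,Z_2,\dots$ be independent draws from $p_\Theta$ given $\Theta$. An *$m$-sample statistic* is the output of a channel applied to $(Z_1,\dots,Z_m)$.

**Lemma 2.** *Every $m$-sample statistic $B$ satisfies*

1. *$I(\Theta;B|T)\le m\varepsilon$ for every $\varepsilon$-blanket $T$;*
2. *$I(\Theta;B)\le I_0+\eta+2m\varepsilon$.*

**Proof.** By data processing and subadditivity of entropy,

$$I(\Theta;B|T)\le H(Z_1,\dots,Z_m|T)-mH(Z|\Theta)\le m\,I(\Theta;Z|T).$$

This proves the first claim. It follows that

$$I(\Theta;B)=I(X;B)+I(\Theta;B|X)\le I(X;Y)+I(X;B|Y)+m\varepsilon\le I(X;Y)+2m\varepsilon.$$

Finally, $I(X;Y)\le I(X;Z)+I(X;Y|Z)\le I_0+\eta$. ∎

Define

$$\rho_m=I(\Theta;Z_{m+1}|Z_1,\dots,Z_m)=H(Z_{m+1}|Z_1,\dots,Z_m)-H(Z|\Theta).$$

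By exchangeability this sequence is nonincreasing, and $\rho_0=I_0$. The chain rule and Lemma 2, applied to $m+1$ draws, give for $m\ge1$

$$\sum_{i=1}^m\rho_i\le\eta+4m\varepsilon,\qquad\text{and so}\qquad\rho_m\le\eta/m+4\varepsilon. \tag{7}$$

### A.3. Proof of Theorem 2

The *error* of a construction is $I(\Theta;Z|W,R)+\max_TH(W|T,R)$, where $T$ ranges over the $\varepsilon$-blankets. We must make it $\lesssim\Phi$.

**(1) The one-stage variant.** Here $I_T\le k\varepsilon$, $D_T\le1$ and $I(\Theta;Z|F)=\rho_k$. By Lemma 1, (6) and (7),

$$\text{error}\lesssim\eta/k+k\varepsilon+\sqrt{k\varepsilon}. \tag{8}$$

**(2) The information kept by Algorithm 1.** Realize the channel $M$ as follows. Given $U$, draw $\Theta'$ from $P(\Theta|U)$, independently of $(\Theta,Z)$. Then let $F$ consist of $k$ fresh independent draws from $\tilde p_{\Theta'}$.

The pair $(\Theta',U)$ has the distribution of $(\Theta,U)$. So the two halves $U_1,U_2$ of $U$, each of length $j$, are independent given $\Theta'$. This implies $I(Z;U_1|\Theta')+I(Z;U_2|\Theta')\le I(Z;U|\Theta')$. Adding $2I(Z;\Theta')$ to both sides gives

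$$I(Z;U_1,\Theta')+I(Z;U_2,\Theta')\le I(Z;U,\Theta')+I(Z;\Theta').$$

Each term on the left is at least $I(Z;U_1)=I_0-\rho_j$. The first term on the right equals $I(Z;U)\le I_0$. Therefore

$$I(Z;\Theta')\ge I_0-2\rho_j. \tag{9}$$

Next, $P(Z|\Theta'=\theta)=\sum_uK(u|\theta)p_u=\tilde p_\theta$. Given $\Theta'$, the pair $(Z,F)$ thus consists of $k+1$ independent draws from $\tilde p_{\Theta'}$. One draw from $\tilde p_\theta$ can be simulated from $2j$ draws from $p_\theta$ by the channel $u\mapsto p_u$. Since $\Theta'$ has the distribution of $\Theta$, Lemma 2 gives

$$I(\Theta';Z,F)\le I_0+\eta+8jk\varepsilon.$$

Expand the left side by the chain rule into $k+1$ nonincreasing terms. The first equals $I(Z;\Theta')$ and the last equals $I(Z;\Theta'|F)$. With (9) we obtain

$$k\,I(Z;\Theta'|F)\le\eta+2\rho_j+8jk\varepsilon.$$

The variables $Z$ and $F$ are independent given $\Theta$, and also given $\Theta'$. Hence

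$$I(\Theta;Z|F)=I_0-I(Z;F)=I_0-I(Z;\Theta')+I(Z;\Theta'|F)\le4\rho_j+\eta/k+8j\varepsilon.$$

By (7) and $j\ge k$, this is $\lesssim\eta/k+j\varepsilon$.

**(3) The entropy of the label.** Let $T$ be an $\varepsilon$-blanket and $p_T=P(Z|T)$. Consider the chain of distributions

$$\tilde p_{\Theta'},\quad p_{\Theta'},\quad p_U,\quad p_\Theta,\quad p_T.$$

We bound the expected squared Hellinger length of each link.

- The third link has $\mathbb E\,h^2(p_\Theta,p_U)\le\mathbb E\,\mathrm{KL}(p_\Theta\|p_U)=\rho_{2j}\le\rho_j$.
- The second link has the same distribution as the third.
- The first link obeys the same bound by convexity, since $\tilde p_{\Theta'}=\mathbb E[p_U|\Theta']$.
- The fourth link contributes at most $I(\Theta;Z|T)\le\varepsilon$.

Thus $\mathbb E\,h^2(\tilde p_{\Theta'},p_T)\le4(3\rho_j+\varepsilon)$. By (2), the triangle inequality and convexity,

$$D_T\le4\,\mathbb E\,h^2\big(M(\cdot|U),p_T^{\otimes k}\big)\le4k\,\mathbb E\,h^2(\tilde p_{\Theta'},p_T)\le48k(\rho_j+\varepsilon).$$

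Also $I_T\le2j\varepsilon$ by Lemma 2. Combining Lemma 1, (6) and step (2), we find for $1\le k\le j$

$$\text{error}\lesssim\eta/k+j\varepsilon+\sqrt{k\varepsilon\cdot j\rho_j}. \tag{10}$$

**(4) Choice of parameters.** Put $r=\eta/\varepsilon$, so that $L=\ln(2+r)$. Fix an absolute constant $r_0\ge1$ such that

$$\ln\frac{\sqrt r}{\lceil(rL)^{1/3}\rceil}\ge\frac L7\qquad\text{for all }r>r_0. \tag{11}$$

It exists because the left side is asymptotic to $\frac16\ln r$.

*Case $r\le r_0$.* Take $j=k=1$. By (7) and (10), the error is $\lesssim\varepsilon$.

*Case $r>r_0$ and $\eta\ge L$.* Use the one-stage variant with $k=\lceil x\rceil$, where $x=\min\{r^{1/2},(\eta r)^{1/3}\}\ge1$. Then

$$k\varepsilon\le2\sqrt{\varepsilon\eta},\qquad\sqrt{k\varepsilon}\le\sqrt2\,(\varepsilon\eta)^{1/3},\qquad\eta/k\le\max\{\sqrt{\varepsilon\eta},(\varepsilon\eta)^{1/3}\}.$$

So (8) is $\lesssim\Phi$.

*Case $r>r_0$ and $\eta<L$.* Take $k=\lceil(rL)^{1/3}\rceil$ and $m=\lfloor\sqrt r\rfloor$. By (11) we have $k\le m$. By (7) and (11),

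$$\sum_{i=k}^m\rho_i\le5\eta,\qquad\sum_{i=k}^m\frac1i\ge\ln\frac{m+1}{k}\ge\frac L7.$$

Some $j\in[k,m]$ therefore satisfies $j\rho_j\le35\eta/L$. For this $j$, (10) gives

$$\text{error}\lesssim\varepsilon\big(r/k+\sqrt r+\sqrt{kr/L}\big)\lesssim\varepsilon\,r^{2/3}L^{-1/3}=(\varepsilon\eta^2/L)^{1/3}\le\Phi,$$

where we used $L\lesssim\sqrt r$. ∎

### A.4. The upper bounds of Theorem 1

Take $\Theta=(X,Y)$. Then $X$ and $Y$ are $\varepsilon$-blankets. Add the three bounds that Theorem 2 gives for them, and fix a seed for which the sum is at most its mean. This proves $\Delta(P)\lesssim\Phi$.

Since $\delta\le2$, it remains to show that every distribution satisfies

$$\delta(P)\le3\Delta(P). \tag{12}$$

We may assume $\Delta(P)<1$. Let $W$ attain $\Delta(P)$, and let $g_1(X)$ and $g_2(Y)$ be its most probable values given $X$ and given $Y$. Every probability vector $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$. So the event $A=\{g_1(X)=g_2(Y)=W\}$ fails with probability

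$$\pi\le H(W|X)+H(W|Y)<1.$$

Put $P'(x,y,z)=P(x,y)P(z|W=f(x,y))$ and $Q=P'(\cdot|A)$. The event $A$ depends only on $(X,Y)$. Under $Q$, the distribution of $Z$ given $(X,Y)$ is a function of $X$ alone and also of $Y$ alone, so $Q$ is exact. Moreover,

$$h^2(P,P')\le I(X,Y;Z|W),\qquad h^2(P',Q)=2(1-\sqrt{1-\pi})\le2\pi.$$

The triangle inequality and $(\sqrt a+\sqrt{2b})^2\le3(a+b)$ give (12). ∎

### A.5. The consequences

**Proof of Corollary 2.** The triple $((X,S),(Y,S),(Z,S))$ is an $(\varepsilon,\eta)$-equivalence. Apply Theorem 1 to it and use $I(X,Y;Z|W,S)\le I(X,Y,S;Z,S|W)$. ∎

**Proof of Corollary 3.** Fix $\gamma>0$. Choose finite quantizations $X',Y'$ such that $I(X';Z)$, $I(Y';Z)$ and $I(X',Y';Z)$ are within $\gamma/2$ of their unquantized values. Data processing gives $I(X';Y'|Z)\le\eta$.

By martingale convergence, a fine enough quantization $Z'$ makes $(X',Y',Z')$ an $(\varepsilon+\gamma,\eta+\gamma)$-equivalence with $I(X',Y';Z')\ge I(X,Y;Z)-\gamma$. Let $W$ be its optimal partition. Then

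$$H(W|X)\le H(W|X'),\quad H(W|Y)\le H(W|Y'),\quad I(X,Y;Z|W)\le I(X',Y';Z'|W)+\gamma.$$

Since $\Phi$ is positive and continuous, a small $\gamma$ gives the claim. ∎

**Proof of Theorem 3.** Choose a node $V$ uniformly, independently of the data. Apply Corollary 2 to $X_V$, $Y_V$ and the value of $V$, with a conditioning set made of the name of $V$ and the value of $S_V$.

Its hypotheses hold because $I(Y_V;V|X_V,S_V)\le I(V;\mathit{Pre}(V)|\mathit{Pa}_G(V))$, and likewise for $G'$. Restricting the resulting function to each node defines $W_V$. Finally,

$$I(V;\mathit{Pre}(V)|W_V,S_V)\le I(X_V,Y_V;V|W_V,S_V)+I(V;\mathit{Pre}(V)|\mathit{Pa}_G(V)),$$

and the last term averages to at most $\varepsilon\le\Phi$. ∎

**Proof of Corollary 4.** By (2), $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt N\,h(P,Q)$. The total error of the likelihood ratio test is

$$\sum\min\{P^{\otimes N},Q^{\otimes N}\}\le\big(1-h^2(P,Q)/2\big)^N.$$

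Both claims now follow from the bounds on $\delta$ in Theorem 1. ∎

## Appendix B. Extremal distributions

This appendix proves the lower bounds of Theorem 1. All examples satisfy $Y\perp\!\!\!\perp Z\mid X$.

### B.1. A lower bound on the distance

Assign vectors $a_x$ and $b_y$, with coordinates indexed by the domain of $Z$, to the values of $X$ and $Y$. Put

$$\Gamma(P)=\inf_{a,b}\Big[P(a_X\ne b_Y)+\mathbb E\,\big\|\sqrt{P(Z|X)}-a_X\big\|^2\Big].$$

We claim that

$$\Gamma(P)\le5\,\delta(P)\le15\,\Delta(P). \tag{13}$$

Given an exact $Q$, take $a_x=\sqrt{Q(Z|x)}$ and $b_y=\sqrt{Q(Z|y)}$, with arbitrary conditional distributions at values of probability zero. The event $a_X\ne b_Y$ has probability zero under $Q$. Its probability under $P$ is therefore at most $h^2(P,Q)$. The second term of $\Gamma$ equals

$$h^2(P_{XZ},P_XQ_{Z|X})\le\big(h(P_{XZ},Q_{XZ})+h(Q_X,P_X)\big)^2\le4h^2(P,Q).$$

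Together with (12), this proves (13).

To *dilute* $P$ by $s\in(0,1]$, draw from $P$ with probability $s$, and otherwise set all three variables to a new value $*$. Each variable reveals which case occurred, so the three conditional informations are multiplied by $s$. The diluted distribution has $\Gamma\ge s\,\Gamma(P)$, as is seen by deleting the coordinate $*$ from all vectors.

### B.2. The subdivided cube

**Lemma 3.** *For all integers $d,n\ge1$ there is a distribution with*

$$I(Y;Z|X)=0,\qquad I(X;Z|Y)\le\frac1{dn^3},\qquad I(X;Y|Z)\le2d+\ln n,\qquad\Gamma\ge\frac1{32n}.$$

**Proof.** Divide each edge of the cube $[-1,1]^d$ into $n$ equal segments. With probability $1/2$, let $X=Y$ be a uniform corner. Otherwise let $Y$ be a uniform segment and $X$ a uniform endpoint of it. Put $\alpha=1/(2\sqrt n)$ and draw $Z=(i,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$ from

$$P(i,\sigma|x)=\frac{1+\sigma\alpha x_i}{2d}.$$

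Given a segment, $P(Z|Y)$ is this distribution at the midpoint. It differs from $P(Z|X)$ in two entries, each by $\alpha/(2dn)$, and all its entries are at least $1/(4d)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$I(X;Z|Y)\le2\alpha^2/(dn^2)\le1/(dn^3).$$

The variable $Y$ has $2^d+nd2^{d-1}\le n4^d$ values, which gives the bound on $I(X;Y|Z)$.

Now fix vectors $a,b$. Let $\beta$ be the fraction of cube edges whose two corners receive different vectors $a$. Each such edge contains a segment whose endpoints receive different vectors, and $b$ can match only one of them. Hence

$$P(a_X\ne b_Y)\ge\beta/(4n).$$

Consider one of the remaining cube edges, in direction $i$. In the two coordinates $(i,\pm1)$, the vectors $\sqrt{P(Z|x)}$ of its corners are at squared distance

$$\frac{(\sqrt{1+\alpha}-\sqrt{1-\alpha})^2}{d}\ge\frac{\alpha^2}{d}.$$

The two corners receive the same vector $a$, so their squared errors in these coordinates sum to at least $\alpha^2/(2d)$.

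There are $(1-\beta)d2^{d-1}$ such edges, and each pair of a corner and a direction belongs to only one edge. Each corner has probability at least $2^{-d-1}$. The second term of $\Gamma$ is thus at least $(1-\beta)\alpha^2/8=(1-\beta)/(32n)$. Adding the two terms proves the lemma. ∎

For $n=1$ this is the example of Section 3, and (13) gives $\delta\ge1/160$.

### B.3. Independent erasures

**Lemma 4.** *Let $X$ consist of $d$ fair bits, and let $0<p\le1$. Obtain $Y$ by erasing each bit with probability $p$. Obtain $Z$ by erasing each bit with probability $1-p$. Let all erasures be independent. Then*

$$I(X;Z|Y)=dp^2\ln2,\qquad I(X;Y|Z)\le d\ln2,\qquad\Delta\ge\tfrac18\,dp\ln2.$$

**Proof.** The first two statements are immediate. For the third, let $W=f(X,Y)$ and $B_i=(W,X_{<i},Y_{<i})$.

The triples $(X_i,Y_i,Z_i)$ are independent. Writing $X_{-i}$ for the bits other than $X_i$, the chain rule gives

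$$H(W|X)=I(W;Y|X)=\sum_iI(W,X_{-i},Y_{<i};Y_i|X_i)\ge\sum_iI(B_i;Y_i|X_i).$$

In the same way, $H(W|Y)\ge\sum_iI(B_i;X_i|Y_i)$.

Also $H(Z_i|W,Z_{<i})\ge H(Z_i|B_i,Z_{<i})=H(Z_i|B_i)$. Therefore

$$I(X,Y;Z|W)\ge\sum_iI(X_i;Z_i|B_i)=\sum_ip\,\big(\ln2-I(B_i;X_i)\big).$$

It now suffices to prove, dropping the index $i$, that

$$I(B;Y|X)+I(B;X|Y)\ge\frac p8\,I(B;X). \tag{14}$$

Let $\mu_x$ be the distribution of $B$ given $X=x$. Let $\nu_x$ be its distribution given also that $Y$ is erased, and put $\nu=(\nu_0+\nu_1)/2$. Keeping only the terms in which $Y$ is erased, the left side of (14) is at least

$$\frac p2\sum_x\big[\mathrm{KL}(\nu_x\|\mu_x)+\mathrm{KL}(\nu_x\|\nu)\big]\ge\frac p8\,h^2(\mu_0,\mu_1).$$

The last step uses (2) and the triangle inequality along $\mu_0,\nu_0,\nu,\nu_1,\mu_1$. Finally, the $\chi^2$ bound gives

$$I(B;X)\le\frac12\sum\frac{(\mu_0-\mu_1)^2}{\mu_0+\mu_1}\le h^2(\mu_0,\mu_1).\qquad∎$$

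### B.4. The lower bounds of Theorem 1

*Regime I.* Let $Y$ be constant and let $X=Z$ be a fair bit. Then $\Gamma\ge1/2$, whether or not $a_0=a_1$. Dilution by $s=\min\{1,\varepsilon\}$ gives an $(\varepsilon,0)$-equivalence with $\Gamma\ge s/2$. By (13), this proves the bound on $\delta$, and also the bound on $\Delta$ when $\varepsilon\le1$.

For $\varepsilon>1$, let $X=Z$ consist of $\lfloor\varepsilon\rfloor$ fair bits, with $Y$ constant. Then $\Delta=H(X)\gtrsim\varepsilon$.

*Regimes II to IV.* Here $r=\eta/\varepsilon\ge1$. Put

$$s_0=\min\{1,\eta/L\},\qquad s=s_0/6,\qquad d=\lfloor2\eta/s_0\rfloor,\qquad n=\big\lceil(s/(d\varepsilon))^{1/3}\big\rceil.$$

Then $d\ge\eta/s_0\ge L>1$ and $3sd\le\eta$. It follows that $n\le1+r^{1/3}\le2+r$, and so $\ln n\le L\le d$.

Dilute the distribution of Lemma 3 by $s$. The result is an $(\varepsilon,\eta)$-equivalence with

$$\Gamma\ge\frac{s}{32n}\ge\frac1{64}\min\{s,(s^2d\varepsilon)^{1/3}\}\gtrsim\min\{s_0,(\varepsilon\eta s_0)^{1/3}\}.$$

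In regime II we have $\varepsilon\eta/s_0^2=L^2/r\lesssim1$. In regime III we have $\varepsilon\eta\le1=s_0^2$. In both regimes, therefore,

$$\Gamma\gtrsim(\varepsilon\eta s_0)^{1/3}\asymp\Phi,$$

and (13) gives both lower bounds.

In regime IV the same example has $\Gamma\gtrsim1$, which is the bound on $\delta$. For $\Delta$, apply Lemma 4 with $d=\lfloor\eta\rfloor$ and $p=\sqrt{\varepsilon/\eta}$. This gives an $(\varepsilon,\eta)$-equivalence with $\Delta\gtrsim\sqrt{\varepsilon\eta}\asymp\Phi$.

*Positivity and faithfulness.* Let $\eta>0$. Take the examples for $(\varepsilon/2,\eta/2)$, and note that $\Phi(\varepsilon/2,\eta/2)\ge\Phi(\varepsilon,\eta)/2$. Add an unused value to any constant variable, which decreases neither $\Gamma$ nor $\Delta$.

On fixed domains, $\Delta$, $\delta$ and the three conditional informations are continuous. By Meek's theorem [20], the unfaithful parameterizations of a discrete Bayesian network have Lebesgue measure zero. A small perturbation of the conditional distributions of $Y\leftarrow X\to Z$ therefore gives a strictly positive, faithful $(\varepsilon,\eta)$-equivalence with the same bounds up to a constant. ∎
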